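# Safety in Numbers against a Strategic Opposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social Assurance Contracts collect endorsements privately and publish them together, on the premise that a large group protects its members. I study an opposition that undermines this premise by announcing whom it will punish on each possible list. It can punish $k$ people. Each supporter accepts a punishment risk of $r\le 1/2$, except that, independently with probability $\varepsilon\le1/4$, she is secretly fearless. Signing is costless and the list closes at publication. With $K=k/r$, the expected number the opposition can silence in a large population is $\varepsilon^{-(\lceil K\rceil-1)}-1$ if every published list must protect every member. It is of order $K/\varepsilon$ under the best public procedure, and of order $K^2\log(1+1/(K\varepsilon))$ under the best of all institutions. A new contract attains the last rate in every equilibrium. It rehearses the retaliation in private and publishes after a random number of rounds.

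(JEL C72, D71, D74, D82, K42)

---

Two hundred employees object to a policy, and management can fire only one of them. They seem to have safety in numbers. Suppose, however, that management says it will fire the most senior person on any letter it receives. The most senior employee will not sign. The next most senior now stands first in line, so she will not sign either, and so on down the roster. Nobody speaks, and management fires no one.

Cashman (2026a) studies the *Social Assurance Contract*, which holds signatures in private and releases a group only if it protects all its members. He shows that such a contract can tunnel past the point at which an open letter stalls. His comparison holds fixed the protection that each group provides, and he notes that it does not derive safety in numbers under unrestricted strategic retaliation. In the example above the tunnel leads nowhere, because every list has a most senior member.

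This paper lets the opposition choose any rule for distributing a limited number of punishments and lets the supporters answer with any institution. It asks how many people the opposition can silence.

The supporters have one asset. Each has a small chance of being *fearless*, meaning willing to speak even if punishment is certain, and the opposition cannot tell who is. The following *rehearsal contract* makes the most of that chance.

> We, the undersigned, ask the firm to [requested change]. The administrator will privately simulate the firm's retaliation against this list, cross out signers who would be punished, and repeat on the shorter list for a secret, random number of rounds. The remaining names will be published together. Any signer may ask never to be crossed out.

*Main results.*—Let the opposition have $k$ punishments. Suppose each supporter is independently fearless with probability $\varepsilon\le1/4$ and otherwise accepts a punishment risk of at most $r\le1/2$. Write $K=k/r$. The opposition's rule is known, signing is free, and nobody can add her name after the letter closes. Theorem 1 determines the expected number that the best rule silences in a large population.

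| Institutions available | Number silenced |
|---|---|
| Regret-free contracts, in which every list protects every member | $\varepsilon^{-(\lceil K\rceil-1)}-1$, exactly in the limit |
| Public procedures: open letters, calls to action, truthful polls | of order $K/\varepsilon$ |
| All institutions | of order $K^2\log\bigl(1+\frac1{K\varepsilon}\bigr)$ |

The orders hold up to absolute constants. Regret-free publication can therefore do exponentially worse than asking everyone to sign at noon, and a private lottery can do exponentially better. For example, fix $k$ and $r$ and let $\varepsilon=1/n^2$ among $n$ supporters, so that most likely nobody is fearless. The opposition silences a constant fraction under every public procedure, but only $O(\log n)$ people under the rehearsal contract.

The rehearsal contract attains its bound against every rule and in every equilibrium. A logarithmic bound also holds for correlated types with full support (Theorem 3). A second version needs no fearless people and no prior. It limits each signer's expected loss to any chosen $\eta>0$ and withholds at most $K\log(1+r/\eta)$ names on average. Its worst-case performance is exactly optimal (Theorem 2).

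*Related literature.*—Social Assurance Contracts build on information escrows (Ayres and Unkovic 2012) and monetary assurance contracts (Tabarrok 1998). I take from Cashman (2026a) the regret-free standard, the notion of risk tolerance, and the procedure of repeatedly deleting unprotected signers. Cashman (2026b) studies entry when retaliation depends on the size of the list. Neither paper optimizes over retaliation rules.

The opposition's tactic is divide and conquer (Segal 2003; Winter 2004). Its use in enforcement is studied by Lando and Shavell (2004), Kleiman and Kilmer (2009), and Kapon, Del Carpio, and Chassang (2024). Closest to the present model are Chassang, Del Carpio, and Kapon (2020) and Sychrovský, Desai, and Loebl (2023). They analyze priority enforcement when some people fail to comply, and the scale $K/\varepsilon$ for uncoordinated agents is familiar from that work. Jehiel and Leduc (2024) study deterrence when agents act one at a time, and Che, Huang, and Lim (2026) study division through uncertainty about an attacker's aims. Here the targets design a mechanism of their own, and the bounds cover every rule the enforcer might use.

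The amplification of a rare event along a chain of beliefs goes back to Rubinstein (1989). Kajii and Morris (1997) bound such amplification, and Lemma 3 is a bound of that type. Halac, Lipnowski, and Rappoport (2021) and Morris, Oyama, and Takahashi (2024) use uncertainty about rank to implement outcomes in supermodular games. Hidden random rounds appear in Halpern and Teague (2004) and Gordon and Katz (2012). The difficulty here is that a general retaliation rule supplies neither a ranking nor complementarity.

## I. The Model: Retaliation, Institutions, and Silence

### A. A Worked Example

The opposition punishes the lowest-numbered person on the list. Everyone accepts a punishment risk of one half, and person 1 alone may be fearless, with probability $1/8$. When she is not, no nonempty list protects all its members. A public call to sign at noon also unravels, beginning with person 2.

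Now let an administrator learn person 1's type in private. If person 1 is fearless, everyone is published. Otherwise the list starts at person 2, 3, or 4, with overall probabilities $1/8$, $1/4$, and $1/2$. Each of these three people heads the list in exactly half the cases in which she appears, so each accepts. Everyone from person 4 onward is always published.

Halving the chance of a fearless person costs only one more name. The construction, however, relies on the opposition's use of a fixed order. The general problem is to do nearly as well against any rule, without knowing who will sign.

### B. Retaliation Rules

The supporters are $N=\{1,\dots,n\}$. A person who is not named receives zero. A person who is named receives her *tolerance* $r_i\ge0$ and loses one if punished. She is *fearless* if $r_i>1$, and $H$ denotes the set of fearless people. Tolerances are private information and take finitely many values.

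**Definition 1.** A *retaliation rule* with capacity $k\in\{1,2,\dots\}$ assigns to each public coalition $C\subseteq N$ punishment probabilities $\sigma_i(C)\in[0,1]$. They vanish for $i\notin C$ and satisfy $\sum_i\sigma_i(C)\le k$.

Any such probabilities can be produced by a lottery over sets of at most $k$ victims. A rule may also depend on the dates at which names appeared. Contracts publish at one fixed date, so I suppress dates except when discussing public procedures. The opposition commits to its rule without observing $H$, and the supporters know the rule.

The *priority rule* $(m,\rho)$, where $m\rho\le k$, punishes each of the $m$ lowest-numbered members of $C$ with probability $\rho$. I call those members *targeted*.

In the *benchmark population*, tolerances are independent. Each equals $2$ with probability $\varepsilon>0$ and otherwise equals $r\in(0,1)$, in which case the person is *timid*. Throughout,
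$$K=\frac kr,\qquad \kappa=\lceil K\rceil-1,\qquad \Phi=K^2\log\Bigl(1+\frac1{K\varepsilon}\Bigr),$$
and logarithms are natural. The opposition can impose a risk above $r$ on at most $\kappa$ people at once.

### C. Institutions and the Main Theorem

An *institution* is a finite game that ends with a public coalition $C$, and in which each person has a strategy that keeps her unnamed. It may use private messages and lotteries, and it may be tailored to $\sigma$. The lower bounds also allow it to observe true types, which the contracts constructed below never do. The list closes when the game ends. Equilibrium means Bayes–Nash equilibrium, and *silence* is $\mathbb E[n-|C|]$.

A *public procedure* is an institution without private messages. At each of finitely many dates, people simultaneously choose actions. An action may carry a message and may irreversibly add its author's own name, but adding it is never compulsory. The actions then become public, together with a signal that may depend arbitrarily on the public history and the true types. This class contains open letters, repeated calls to action, public discussion, and truthful polls.

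For the benchmark population, define
$$S^{\rm all}=\sup_\sigma\ \inf_{\text{institutions, equilibria}}\mathbb E[n-|C|].$$
Define $S^{\rm pub}$ in the same way, with the infimum restricted to public procedures.

Following Cashman (2026a), call $C$ *protective* if $\sigma_i(C)\le r_i$ for every $i\in C$. A regret-free contract publishes only protective coalitions. To favor such contracts, give their administrator full information and every signature, and put
$$S^{\rm rf}=\sup_\sigma\ \mathbb E\bigl[n-\max\{|C|:C\text{ is protective}\}\bigr].$$

**Theorem 1 (The Limits of Targeted Retaliation).** *There is an absolute constant $a>0$ such that the following hold in the benchmark population for all $n$, $k$, $r\le1/2$, and $\varepsilon\le1/4$.*

*(i) (All institutions.)*
$$a\min\{n,\Phi\}\le S^{\rm all}\le\min\{n,13\Phi\}.$$
*The upper bound holds in every equilibrium of a rehearsal contract.*

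*(ii) (Public procedures.)*
$$a\min\{n,K/\varepsilon\}\le S^{\rm pub}\le\min\{n,(1-\varepsilon)K/\varepsilon\}.$$

*(iii) (Regret-free contracts.)*
$$(\varepsilon^{-\kappa}-1)\bigl(1-(1-\varepsilon^\kappa)^{\lfloor n/\kappa\rfloor}\bigr)\le S^{\rm rf}\le\varepsilon^{-\kappa}-1.$$

**Corollary 1 (When secrecy matters).** *Consider a sequence of such economies with $n\ge K/\varepsilon$. If $K\varepsilon\to0$, then $S^{\rm pub}/S^{\rm all}\to\infty$. If $K\varepsilon\to\infty$, then $S^{\rm pub}/S^{\rm all}\to1$, and both quantities are asymptotic to $(1-\varepsilon)K/\varepsilon$.*

The product $K\varepsilon$ is roughly the expected number of fearless people in a group that the opposition can threaten at once. When it is large, a call to action is asymptotically as good as any institution. When it is small, privacy is indispensable.

## II. The Rehearsal Contract

### A. The Publication Rule

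Fix a design tolerance $r\in(0,1)$, a *strength* $\alpha\in(0,1]$, and a *slack* $\eta>0$. Put $\beta=1-\alpha r$ and
$$G_t=\min\Bigl\{1,\ \frac\eta r\,(\beta^{-t}-1)\Bigr\},\qquad T=\min\{t\in\mathbb N:G_t=1\}.\tag{1}$$

**Definition 2.** The *rehearsal contract* has three stages.

1. Each person privately and simultaneously abstains, signs conditionally, or signs unconditionally. Let $L_0$ be the set of all signers.
2. In each round $t=0,\dots,T-1$, the administrator independently strikes each conditional signer $i\in L_t$ with probability $\alpha\sigma_i(L_t)$. Those who remain form $L_{t+1}$.
3. The administrator independently draws $\tau\in\{0,\dots,T-1\}$ with $\Pr(\tau<t)=G_t$. It publishes $L_\tau$ and reveals nothing else.

The administrator evaluates the rule on only $T$ lists. The distribution of $\tau$ does not depend on the rule or on the size of the population.

**Lemma 1 (Rehearsal inequality).** *Fix any rule and any actions of the others. Suppose $r_i\ge r$, and let $s_i$ be the probability that $i$ survives all $T$ rounds if she signs conditionally. Her expected payoff from doing so is at least*
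$$(r+\eta)s_i-\eta.$$
*Given $\tau$, the expected number of signers withheld is at most $\alpha k\tau$.*

Each round that a signer survives is a chance to speak. Her risk of punishment is proportional to the chance that the round in which she is struck is the one selected for publication. Since she can be struck only once, and $G_t$ grows nearly geometrically, the earlier rounds almost exactly compensate her for that risk.

### B. A Guarantee without a Prior

**Theorem 2 (Exact Optimality).** *Fix $n$, $k$, $r\in(0,1)$, and $\eta>0$. Let $\tau$ be given by (1) with $\alpha=1$.*

*(i) (Attainment.) Against every rule, and whatever the others do, the contract gives each conditional signer with $r_i\ge r$ an expected payoff of at least $-\eta$. The expected number of signers withheld is at most*
$$\mathbb E\min\{k\tau,n\}\le K\log(1+r/\eta).$$

*(ii) (Bound.) Suppose every tolerance equals $r$. There is a rule against which every lottery over coalitions that gives everyone at least $-\eta$ has silence at least $\mathbb E\min\{k\tau,n\}$.*

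Any reward for signing above $\eta$, paid whether or not the name appears, therefore makes abstention strictly dominated for everyone with $r_i\ge r$. This is an analogue of Tabarrok's (1998) dominant assurance contract.

Suppose that speaking is worth 100 dollars, punishment costs 1,000 dollars, and one person can be punished. With a slack of ten cents, $r=0.1$ and $\eta=10^{-4}$. The contract then withholds fewer than 56 names on average, whatever the rule and however many people sign.

### C. Equilibrium without Rewards

The possibility of fearless colleagues can replace the reward. Write $N_r=\{i:r_i\ge r\}$. The first step is a bound for the *call to action*, in which everyone decides simultaneously whether to sign in public.

**Lemma 2 (Call to action).** *Suppose tolerances are independent and each person is fearless with probability at least $\varepsilon$. Against every rule, every equilibrium of the call to action satisfies $\mathbb E|N_r\setminus C|\le(1-\varepsilon)K/\varepsilon$.*

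The *half-strength contract with horizon $T$* sets $\alpha=1/2$ and $\eta=r\beta^T/(1-\beta^T)$. This choice is consistent with (1). By Lemma 1, a person in $N_r$ strictly prefers conditional signing to abstention whenever her survival probability exceeds $\beta^T$. When $T=1$, the contract publishes every signer and is equivalent to the call to action.

**Theorem 3 (Participation in Every Equilibrium).** *Fix $k$ and $r,\varepsilon\in(0,1)$. In each case below there is a horizon $T$, depending only on $(k,r,\varepsilon)$, such that the stated bound holds for every $n$, every rule, and every equilibrium of the half-strength contract.*

*(i) (Independent types.) If tolerances are independent and each person is fearless with probability at least $\varepsilon$, then*
$$\mathbb E|N_r\setminus C|\le13\Phi.$$

*(ii) (Correlated types.) Suppose each person has a fearless type, and each of her types has probability at least $\varepsilon$ conditional on any types of the others. Then*
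$$\mathbb E|N_r\setminus C|\le2K+14K^2\log(1/\varepsilon).$$

Equilibria exist because the game is finite. Tolerances may differ across people, and some may lie below $r$.

To see why the theorem holds, consider a large set of people who all expect to be struck. There is a small chance that $2K$ of them are fearless. In that event they stay on the list throughout, and the opposition's capacity is spread too thinly to threaten them all in most rounds. Up to the moment she is struck, a conditional signer has the same effect on the list as a fearless one. Some member of the set must therefore have a survival probability that decays more slowly than $\beta^T$, and with a long enough horizon she signs. Half strength prevents a single round from eliminating her with certainty.

## III. What the Opposition Can Guarantee

### A. Against Every Institution

The lower bound in Theorem 1(i) uses a priority rule. It relies only on the fact that a timid person can secure zero by staying off the list.

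**Lemma 3 (Limit on amplification).** *Consider the benchmark population and a priority rule $(m,\rho)$ with $\rho>r$. Put $\gamma=r/(\rho-r)$. Take any joint distribution of $(H,C)$ that gives each timid type a nonnegative expected payoff. For $1\le i\le J\le n$ and real $0\le s<m$,*
$$\Pr(i\in C\setminus H)\le(1+\gamma)\,\Pr\bigl(\mathrm{Bin}(J,\varepsilon)>s\bigr)\exp\Bigl(\frac{\gamma J}{m-s}\Bigr).$$

When $K\varepsilon$ is small, the event that about $K$ people near the top are fearless has probability exponentially small in $K$. Doubling the probability that the later signers are shielded takes about $K$ further people. These two factors produce the square in $\Phi$.

### B. Against Public Procedures and Regret-Free Contracts

Against a public procedure, the opposition selects a group of order $K/\varepsilon$ and targets whichever members sign first. The proof shows that, with substantial probability, public information never makes enough of them look fearless for the rest to move.

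Against a regret-free contract, it divides the population into blocks of $\kappa$ and targets the first block that appears in full. Every block must then lose a member until one happens to be entirely fearless. This rule violates Cashman's *monotone protection*, which here says that $i\in C\subseteq C'$ and $\sigma_i(C)\le r$ imply $\sigma_i(C')\le r$. Restricting the opposition to monotone rules removes the exponential loss, but it also removes the tunnel's worst-case advantage.

**Proposition 1 (Cascade and tunnel under monotone rules).** *In the benchmark population, let the fearless go public once the rule is fixed. Under every monotone rule, the cascade in which people join whenever they are safe joining alone has silence at most $\kappa(1-\varepsilon)/\varepsilon$. Under the monotone priority rule $(\kappa,k/\kappa)$, the silence of the largest protective coalition converges to this same number as $n\to\infty$.*

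### C. Signing Costs

Some conditional signers expect very small gains, so a cost of signing matters. Its effect depends on when it is paid.

**Proposition 2 (Timing of costs).** *In the benchmark population, suppose that signing costs $c\in(0,r)$.*

*(i) (Rehearsal before solicitation.) Suppose the administrator can accept private deposits of signatures and then privately invite others to sign. Against every rule, some institution has an equilibrium with silence at most $13\Phi$, where $\Phi$ is evaluated at $K=k/(r-c)$.*

*(ii) (Cost paid in advance.) Suppose $r\le1/2$ and that, to be eligible for publication, a person must pay $c$ before learning anything beyond her own type. Let $m=\lfloor K/2\rfloor$. Against the priority rule $(m,2r)$, every equilibrium of every institution has silence at least*
$$(1-\varepsilon)\min\Bigl\{n,\ \frac m{e\varepsilon}\Bigl(\frac cr\Bigr)^{1/m}\Bigr\}.$$

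The first part gives one good equilibrium. The guarantee for every equilibrium in Theorem 3 is a result about costless signing.

## IV. Discussion

Safety in numbers survives a strategic opposition under the conditions studied here. With $k$, $r$, and $\varepsilon>0$ fixed, the number silenced is bounded however large the population grows. The choice of institution determines whether that bound is a power of $1/\varepsilon$, linear in $1/\varepsilon$, or logarithmic in it.

The results also change the account of what privacy is for. Against a fixed opposition, it lets names appear together. Against a strategic one, it conceals who is fearless, from the opposition and from the other signers. An opposition that knew $H$ could silence every timid supporter with one punishment, by aiming it at the first timid name.

Several limits remain. The contract needs a common forecast of retaliation and an administrator who follows its rules. It also needs the list to close, since a person who could inspect the list and then join on the same terms would prefer to wait. I do not treat infiltrators who pose as fearless, and the constants in Theorem 1(i) and (ii) are not optimized. Finally, the same bounds apply when the opposition is a legitimate enforcer. In that setting they measure how much a private coordinating service can weaken prioritized enforcement.

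## Appendix: Proofs

**Proof of Lemma 1.** Let $d$ be the round in which $i$ is struck, with $d=T$ if she survives. She belongs to $L_t$ exactly when $t\le d$. Because $\tau$ is independent of the rehearsal, she is named with probability $\mathbb E\,G_{d+1}$.

For $t<T$ we have $\Pr(d=t)=\alpha\,\mathbb E\,\sigma_i(L_t)$. Her probability of punishment is therefore
$$\sum_{t<T}\Pr(\tau=t)\,\mathbb E\,\sigma_i(L_t)=\frac{\Pr(d=\tau)}\alpha=\frac{\mathbb E[G_{d+1}-G_d]}\alpha .$$
Since $r_i\ge r$, her payoff is at least $\mathbb E[G_d-\beta G_{d+1}]/\alpha$. When $d=T$, the bracket equals $\alpha r$. When $d<T$, equation (1) gives
$$\beta G_{d+1}\le\frac\eta r(\beta^{-d}-\beta)=G_d+\alpha\eta.$$
The payoff is thus at least $rs_i-\eta(1-s_i)$. Finally, each round strikes at most $\alpha k$ people in expectation. ∎

**Proof of Theorem 2.** (i) Lemma 1 gives the payoff bound. Given $\tau$, the expected number withheld is at most both $k\tau$ and $n$. Since $G_{T-1}<1$,
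$$e^{r(T-1)}\le(1-r)^{-(T-1)}<1+r/\eta.$$
Hence $k\tau\le k(T-1)\le K\log(1+r/\eta)$.

(ii) Divide $N$ into $k$ ordered columns whose sizes $n_1,\dots,n_k$ differ by at most one. The rule punishes the first named person in each column.

Fix a column. Let $z_j$ be the probability that one of its first $j$ members is named, so $z_0=0$. Member $j$ is punished with probability $z_j-z_{j-1}$ and named with probability at most $z_j$. Her payoff constraint gives
$$z_j-z_{j-1}\le rz_j+\eta.$$
By induction, $z_j\le(\eta/r)((1-r)^{-j}-1)$, and so $z_j\le G_j$. She is therefore silent with probability at least $1-G_j=\Pr(\tau\ge j)$. Summing over all members gives silence at least $\sum_{\ell=1}^k\mathbb E\min\{\tau,n_\ell\}$. This equals $\mathbb E\min\{k\tau,n\}$ because the columns are balanced. ∎

**Proof of Lemma 2.** Fearless types always sign. Let $B$ be the set of people with $\mathbb E\,\sigma_i(C\cup\{i\})\ge r$. The set $C\cup\{i\}$ is independent of $i$'s type, so anyone outside $B$ signs whenever $r_i\ge r$. By the same independence,
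$$k\ge\sum_{i\in B}\mathbb E\bigl[\mathbf 1\{i\in H\}\,\sigma_i(C\cup\{i\})\bigr]\ge|B|\,\varepsilon r.$$
Each member of $B$ is silent with probability at most $1-\varepsilon$. ∎

**Proof of Theorem 3.** Fix a horizon $T$ and an equilibrium. Here $\beta=1-r/2$. Put $g=\lceil2K\rceil$, and note that $K>1$.

Generate the rehearsal from independent uniform variables $\xi_{it}$, striking a conditional signer $i$ when $\xi_{it}<\sigma_i(L_t)/2$. Let $L^i_t$ be the lists obtained from the same variables and the same actions of the others when $i$ signs unconditionally. Define
$$Y_i=\prod_{t=0}^{T-1}\bigl(1-\tfrac12\sigma_i(L^i_t)\bigr).$$
The lists $L^i_t$, and hence $Y_i$, depend only on the other people's actions and uniform variables. If $i$ instead signs conditionally, the lists agree with $L^i_t$ up to and including the round $d$ in which she is struck. The survival probability of her type $v$ is therefore $\mathbb E[Y_i\mid r_i=v]$.

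*Claim 1 (the fearless stay on the list).* Almost surely, $i\in H$ implies $L_t=L^i_t$ for all $t<T$.

A fearless type earns at least $r_i-1>0$ by signing unconditionally, so she does not abstain. Conditional on her type, unconditional signing pays more than conditional signing by
$$\mathbb E\bigl[(r_i-\sigma_i(L^i_\tau))\mathbf 1\{d<\tau\}\bigr]\ge(r_i-1)\Pr(d<\tau).$$
The event $\tau=T-1$ has positive probability and is independent of $d$. She can therefore sign conditionally in equilibrium only if $d\ge T-1$ almost surely. The claim holds for either kind of signature.

*Claim 2 (capacity is spread thinly).* Almost surely, every $A\subseteq H$ with $|A|\ge g$ satisfies
$$\sum_{i\in A}Y_i\ge|A|\,2^{-rT/2}.\tag{2}$$

We have $1-x/2\ge2^{-x}$ on $[0,1]$. By Claim 1, $Y_i\ge2^{-w_i}$ for $i\in A$, where $w_i=\sum_{t<T}\sigma_i(L_t)$. Capacity gives $\sum_{i\in A}w_i\le kT$, so the average of the $w_i$ over $A$ is at most $kT/g\le rT/2$. Jensen's inequality yields (2).

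*Claim 3 (reduction).* Let $B$ be the set of people who have some type $v\ge r$ with $\mathbb E[Y_i\mid r_i=v]\le\beta^T$. Then
$$\mathbb E|N_r\setminus C|\le|B|+k(T-1)/2.\tag{3}$$

Indeed, $\eta/(r+\eta)=\beta^T$. By Lemma 1, everyone in $N_r\setminus B$ has a strictly positive payoff from conditional signing and so does not abstain. The same lemma bounds the number of signers withheld.

It remains to bound $|B|$. Since $\beta\le e^{-r/2}$ and $(1-\log2)/2>1/7$,
$$2^{rT/2}\beta^T<e^{-rT/7}.\tag{4}$$

*Part (i).* Let $\Lambda=\log(1+1/(K\varepsilon))$, so that $\Phi=K^2\Lambda$. If $K\varepsilon>1$, take $T=1$. Lemma 2 gives the bound $K/\varepsilon$. This is at most $\Phi/\log2$, because $\log(1+x)\ge x\log2$ on $[0,1]$.

If $K\varepsilon\le1$, take $T=\lceil14K\Lambda/r\rceil$ and let $\ell=\lceil K\rceil$. Suppose that $B$ contains a set $B'$ of $b=(g-1)\ell+1$ people. Using extra independent randomization, thin $H$ to a subset $H'$ that contains each person independently with probability exactly $\varepsilon$. Put $X=|H'\cap B'|$.

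The variable $Y_i$ is independent of $i$'s type and of the event $i\in H'$. In particular, $\mathbb EY_i\le\beta^T$ for $i\in B'$. Applying (2) to $H'\cap B'$ gives
$$b\varepsilon\beta^T\ \ge\ \mathbb E\sum_{i\in H'\cap B'}Y_i\ \ge\ 2^{-rT/2}\,\mathbb E\bigl[X\mathbf 1\{X\ge g\}\bigr]\ =\ 2^{-rT/2}\,b\varepsilon\,\Pr\bigl(\mathrm{Bin}(b-1,\varepsilon)\ge g-1\bigr).$$
By (4), the last probability is less than $e^{-rT/7}\le e^{-2K\Lambda}$.

On the other hand, split the $b-1$ trials into $g-1$ groups of size $\ell$. Each group contains a success with probability
$$1-(1-\varepsilon)^\ell\ge\frac{\ell\varepsilon}{1+\ell\varepsilon}\ge e^{-\Lambda}.$$
The same probability is therefore at least $e^{-(g-1)\Lambda}\ge e^{-2K\Lambda}$, a contradiction.

Thus $|B|\le(g-1)\ell\le4K^2$, and (3) is at most $4K^2+7K^2\Lambda$. Since $\Lambda\ge\log2$, this is at most $13\Phi$.

*Part (ii).* Take $T=\lceil28K\log(1/\varepsilon)/r\rceil$. Given the others' types, $Y_i$ is independent of $r_i$. For every type $v$, it follows that
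$$\mathbb E[Y_i\mid r_i=v]\ge\mathbb E\bigl[Y_i\mathbf 1\{r_i=v\}\bigr]\ge\varepsilon\,\mathbb EY_i.$$
Hence $\mathbb EY_i\le\beta^T/\varepsilon$ for $i\in B$.

Suppose that $B$ contains $g$ people. They are all fearless with probability at least $\varepsilon^g$, so (2) gives $g\beta^T/\varepsilon\ge g\,\varepsilon^g2^{-rT/2}$. By (4),
$$\varepsilon^{g+1}<e^{-rT/7}\le\varepsilon^{4K}.$$
This contradicts $g+1\le4K$. Thus $|B|\le g-1<2K$, and (3) completes the proof. ∎

**Proof of Lemma 3.** Let $z_j=\Pr(|C\cap\{1,\dots,j\}|\ge m)$, with $z_0=0$. Let $x_i$ be the probability that $i$ is timid, named, and targeted. Let $y_i$ be the probability that she is timid, named, and not targeted. Then $y_i\le z_{i-1}$, and her payoff constraint says that $(\rho-r)x_i\le ry_i$. Therefore
$$x_i\le\gamma z_{i-1},\qquad\Pr(i\in C\setminus H)\le(1+\gamma)z_{i-1}.\tag{5}$$

Write $p=\Pr(\mathrm{Bin}(J,\varepsilon)>s)$ and take $j\le J$. Suppose at least $m$ of the first $j$ people are named, and at most $s$ of the first $J$ are fearless. Then at least $m-s$ of the first $j$ are timid and targeted. Markov's inequality and (5) give
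$$z_j\le p+\frac1{m-s}\sum_{i=1}^jx_i\le p+\frac\gamma{m-s}\sum_{i=0}^{j-1}z_i.$$
By induction, $z_j\le p\,(1+\gamma/(m-s))^j$. Substituting in (5) proves the lemma. ∎

**Proof of Theorem 1.** The upper bounds in (i) and (ii) follow from Theorem 3(i) and Lemma 2. For the corresponding lower bounds, put $m=\lfloor K/2\rfloor$. Since $K\ge2$, we have $m\ge1$ and $m\ge K/4$. I use the Chernoff bound
$$\Pr\bigl(\mathrm{Bin}(J,\varepsilon)\ge x\bigr)\le(eJ\varepsilon/x)^x\qquad(x>0).\tag{6}$$

*Part (i), lower bound.* Use the priority rule $(m,2r)$, for which $\gamma=1$. In any equilibrium each timid type earns at least zero, so Lemma 3 applies. Let
$$\lambda=\log\Bigl(1+\frac1{m\varepsilon}\Bigr),\qquad J=\min\{n,\lfloor m^2\lambda/400\rfloor\},\qquad s=m/2.$$
For $i\le J$, the lemma and (6) give
$$\Pr(i\in C\setminus H)\le2\Bigl(\frac e{200}\,m\varepsilon\,\lambda\,e^{\lambda/100}\Bigr)^{m/2}.$$
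Now $\lambda e^{\lambda/2}\le e^\lambda-1=1/(m\varepsilon)$. The right side is therefore at most $2\sqrt{e/200}<1/4$, and each $i\le J$ is silent with probability at least $1-\varepsilon-1/4\ge1/2$.

The same is true of person 1 even if $J=0$, since by (5) her timid type is never named. Using $m^2\lambda\ge\Phi/16$, silence is at least
$$\tfrac12\max\{1,J\}\ge\tfrac14\min\{n,\Phi/6400\}.$$

*Part (ii), lower bound.* Let $J=\min\{n,\lfloor m/(48\varepsilon)\rfloor\}$ and $A=\{1,\dots,\max\{1,J\}\}$. Order the signers in $A$ by date, breaking ties by index. The rule punishes each of the first $m$ with probability $2r$ and punishes no one else.

If $J=0$, the sole member of $A$ is silent whenever she is timid, so silence is at least $3/4$. Assume from now on that $J\ge1$.

Fix a public procedure and an equilibrium in behavior strategies, and consider only histories of positive probability. Let $h_t$ be the public history before the actions at date $t$. Given $h_t$ and her own type, a person's current action is independent of the others' types and current actions. A timid member of $A$ who signs at $h_t$ must assign probability at least $1/2$ to having $m$ or more predecessors in $A$. Otherwise she would gain by never signing from that point on.

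Put $\mu_j(h_t)=\Pr(j\in H\mid h_t)$, and let
$$Q(h_t)=\{j\in A:\mu_j(h_u)>1/2\text{ for some }u\le t\}.$$
Call $h_t$ *quiet* if $|Q(h_t)|\le m/2$ and $\sum_{j\in A}\mu_j(h_u)<m/8$ for every $u\le t$. Every prefix of a quiet history is quiet.

*Claim.* At a quiet $h_t$, the timid type of each $i\in A\setminus Q(h_t)$ signs with probability zero.

Use induction on $(t,i)$ in lexicographic order. By the induction hypothesis, every predecessor of $i$ in $A\setminus Q(h_t)$ is almost surely fearless. She can thus have $m$ predecessors only if $|H\cap A|\ge m/2$. Since $\Pr(i\notin H\mid h_t)\ge1/2$, Markov's inequality gives
$$\Pr\bigl(|H\cap A|\ge m/2\ \big|\ h_t,\ i\notin H\bigr)\le\frac4m\sum_{j\in A}\mu_j(h_t)<\frac12.$$
She therefore does not sign, which proves the claim.

Let $h$ be the history before the last date. By the claim, $i\in A$ can be named only if $h$ is not quiet or $i\in Q(h)\cup H$. The process $\mu_i(h_t)$, extended by the final value $\mathbf 1\{i\in H\}$, is a nonnegative martingale with mean $\varepsilon$. The maximal inequality gives
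$$\Pr(i\in Q(h)\cup H)\le2\varepsilon\le1/2.$$
Applying the maximal inequality to $\sum_{j\in A}\mu_j$, and Markov's inequality to $|Q(h)|$, gives
$$\Pr(h\text{ is not quiet})\le\frac{8J\varepsilon}m+\frac{4J\varepsilon}m\le\frac14.$$
Each member of $A$ is thus silent with probability at least $1/4$. In all cases, silence is at least
$$\tfrac14\max\{1,J\}\ge\tfrac18\min\{n,K/(192\varepsilon)\}.$$

*Part (iii), upper bound.* For a given rule, let $\Theta(C)=\{i\in C:\sigma_i(C)>r\}$. Then $|\Theta(C)|\le\kappa$, and $C$ is protective exactly when $\Theta(C)\subseteq H$.

Start from $C=N$. At each step, inspect the previously uninspected members of $\Theta(C)$ one at a time, and delete the first timid person found. If none is found, stop. Every inspected person who remains on the list is fearless, so the final list is protective.

Conditional on the past, uninspected types retain their prior distribution. Each step therefore ends the process with probability at least $\varepsilon^\kappa$. The expected number of deletions is at most $\sum_{j\ge1}(1-\varepsilon^\kappa)^j=\varepsilon^{-\kappa}-1$.

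*Part (iii), lower bound.* Form $\lfloor n/\kappa\rfloor$ disjoint ordered blocks of size $\kappa$. The rule finds the first block contained in $C$, if there is one, and punishes each of its members with probability $k/\kappa$. This probability lies in $(r,1]$ because $k\le\kappa<K$.

Suppose none of the first $j$ blocks is entirely fearless. Then a protective coalition cannot contain any of them in full, since the first one it contained would be targeted and would have a timid member. Silence is therefore at least
$$\sum_{j=1}^{\lfloor n/\kappa\rfloor}(1-\varepsilon^\kappa)^j,$$
which is the stated bound. ∎

**Proof of Corollary 1.** By Theorem 1,
$$\frac{S^{\rm pub}}{S^{\rm all}}\ge\frac a{13}\cdot\frac x{\log(1+x)},\qquad x=\frac1{K\varepsilon}.$$
This proves the first assertion.

Now let $K\varepsilon\to\infty$, and fix $\delta\in(0,1/4)$. Apply Lemma 3 with
$$\rho=(1+\delta)r,\quad m=\Bigl\lfloor\frac K{1+\delta}\Bigr\rfloor,\quad s=(1-\delta)m,\quad J=\Bigl\lfloor\frac{(1-2\delta)m}\varepsilon\Bigr\rfloor\le n.$$
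Here $\gamma=1/\delta$. The binomial mean is at most $(1-2\delta)m$, so the multiplicative Chernoff bound makes the tail at most $e^{-c_\delta m}$ for some $c_\delta>0$ depending only on $\delta$. Uniformly in $i\le J$ and over all institutions,
$$\Pr(i\in C\setminus H)\le\Bigl(1+\frac1\delta\Bigr)\exp\Bigl(-m\Bigl[c_\delta-\frac1{\delta^2m\varepsilon}\Bigr]\Bigr)\to0.$$
Hence $S^{\rm all}\ge(1-\varepsilon-o(1))J$. Let $\delta\to0$ and use $S^{\rm all}\le S^{\rm pub}\le(1-\varepsilon)K/\varepsilon$. ∎

**Proof of Proposition 1.** The first part is the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001). Define $\Theta$ as in the proof of Theorem 1(iii). The first step of the cascade adds every timid $i\notin\Theta(H\cup\{i\})$, and monotonicity keeps those people protected. The event $i\in\Theta(H\cup\{i\})$ is independent of $i$'s type. Silence is therefore at most
$$\sum_i\Pr\bigl(i\notin H,\ i\in\Theta(H\cup\{i\})\bigr)=\frac{1-\varepsilon}\varepsilon\,\mathbb E|\Theta(H)|\le\frac{\kappa(1-\varepsilon)}\varepsilon.$$

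Under the priority rule, the first timid member of a protective coalition must have at least $\kappa$ fearless predecessors. Every timid person ahead of the $\kappa$th fearless person is thus silent. As $n\to\infty$, the expected number of such people increases to the negative binomial mean $\kappa(1-\varepsilon)/\varepsilon$. ∎

**Proof of Proposition 2.** (i) Consider the costless contract of Theorem 3(i) for the net tolerances $r-c$ and $2-c>1$. Unconditional signing is always a best response for fearless types. Fix that action for them and take an equilibrium of the remaining finite game among timid types.

Now use the following institution. Anyone may privately deposit a signature. The administrator treats depositors as unconditional signers and draws an action for each other person from her timid type's equilibrium strategy. It runs the rehearsal and privately invites the nondepositors in $L_\tau$ to sign. All signatures are then published together.

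Let fearless types deposit, and let timid types wait and accept any invitation. A person pays $c$ exactly when she is named, so this reproduces the equilibrium of the costless game. Her three options are to deposit, to wait and accept, or to wait and decline. They yield the payoffs of unconditional signing, the timid equilibrium strategy, and abstention in that game. No deviation is profitable.

(ii) Let $i$ be the first person whose timid type pays with positive probability. If there is none, every timid person is silent and the bound holds. Otherwise, all of $i$'s named predecessors are fearless. She can be named without being targeted only if at least $m$ of the first $i-1$ people are fearless, and this event is independent of her decision to pay. Her payoff from paying is at most
$$r\Pr\bigl(\mathrm{Bin}(i-1,\varepsilon)\ge m\bigr)-c.$$
This must be nonnegative, so (6) gives $i-1\ge(m/(e\varepsilon))(c/r)^{1/m}$. Each of the first $i-1$ people is silent whenever she is timid. ∎
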